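# An Extremal Types Theorem for Extreme Spacings

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that the difference between the two largest observations of a random sample, standardized by arbitrary constants, has a nondegenerate limit law if and only if the underlying distribution is in the domain of attraction of an extreme value distribution. Nothing is assumed about the distribution or the constants. The same holds for every norm of a fixed number of consecutive upper spacings, including the mean excess and the standard deviation of the $k$ largest observations. All limit laws are identified. The limit of the extreme spacing is exponential exactly when the extreme value index is $0$ or $-1$. When the data are divided into three or more blocks, convergence of the ratios of the block statistics characterizes the domains of attraction without any constants.

## 1. Introduction

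There are two established ways to classify the right tail of a distribution $F$ through the order statistics $X_{(1)}\le\dots\le X_{(n)}$ of a random sample. The Extremal Types Theorem (ETT) uses the limit law of the standardized maximum. Schuster (1984) and Rojo (1996) use the extreme spacing (ES)
$$S_n=X_{(n)}-X_{(n-1)}.$$
Rojo and Ott (2010) turned the second scheme into a test. They multiply $S_n$ by an estimated rate and refer the product to the exponential distribution. One of their reasons for leaving the ETT is that many distributions have no limit law for the maximum.

This raises the question of how far an asymptotic theory of the ES can reach. Which laws can be limits of $(S_n-b_n)/a_n$? Can the ES have a limit law when the maximum has none? For which $F$ can the exponential distribution serve as the reference law?

The proof of the ETT gives no help here. It rests on the fact that the maximum of two pooled samples is a function of their two maxima, which yields a functional equation for the limit. The ES of a pooled sample is not a function of the two extreme spacings. The known converse theorems for spacings are reviewed in Section 3.

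This paper answers the three questions for arbitrary $F$, $a_n$ and $b_n$. The ES has a nondegenerate limit law precisely when the maximum has one, and so does every norm of finitely many consecutive upper spacings. Thus one location-free statistic, computed from as few as two observations, carries the entire extreme value condition.

Sections 2 and 3 give notation and earlier results. Section 4 states the main theorem and the lemmas behind it. Section 5 draws consequences for tests of a medium tail, and Section 6 treats blocked data. The proofs are in the Appendix.

## 2. Classification Based on the Standardized Maximum

Throughout, $F$ is any distribution function, possibly with atoms or gaps in its support, and $\bar F=1-F$. Let $Q$ be its left-continuous inverse. Put
$$V(u)=Q(1-u)\quad(0<u\le 1/2),\qquad V(u)=V(1/2)\quad(u>1/2).$$
For $u>0$ let $g_\gamma(u)=(u^{-\gamma}-1)/\gamma$, with $g_0(u)=-\ln u$. Write $F\in\mathcal D_\gamma$ when the standardized maximum converges to the law $\exp\{-(1+\gamma x)^{-1/\gamma}\}$. The following classical result is contained in de Haan and Ferreira (2006, Theorems 1.1.3 and 1.1.6).

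**Theorem 1.** *The standardized maximum has a nondegenerate limit law if and only if $F\in\mathcal D_\gamma$ for some real $\gamma$. Moreover, $F\in\mathcal D_\gamma$ if and only if, for some positive function $a$,*
$$\frac{V(u/t)-V(1/t)}{a(t)}\to g_\gamma(u)\quad\text{as }t\to\infty,\text{ for all }u>0.\tag{1}$$

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process. Under (1), the standardized upper order statistics converge jointly to $g_\gamma(\Gamma_1),g_\gamma(\Gamma_2),\dots$, and limit laws for spacings follow. See Weissman (1978), Pakes and Steutel (1997), and Nagaraja, Bharath and Zhang (2015). The last paper points out that, among the domains of attraction, exponential spacings occur for $\gamma=0$ and $\gamma=-1$. All of these results start from the assumption $F\in\mathcal D_\gamma$.

## 3. Earlier Converse Results for Spacings

Rojo (1996) assumes that $h(t)=\lim_{x\to\infty}\bar F(x+t)/\bar F(x)$ exists for $t>0$. The distribution is short-, medium- or long-tailed according as $h(t)$ equals $0$, $e^{-\theta t}$ with $0<\theta<\infty$, or $1$. In these three cases $S_n$ tends in distribution to $0$, to the exponential law $Exp(\theta)$ of mean $1/\theta$, or to $\infty$.

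When there are no standardizing constants, the converse is known. The variable $e^{S_n}$ is the quotient of the two largest of the $e^{X_i}$, and a nontrivial limit law for such a quotient forces regular variation. This goes back to Smid and Stam (1975); see also Bingham and Teugels (1981). Kevei and Mason (2014) treat consecutive jumps of a subordinator. Ipsen, Maller and Resnick (2019, Theorem 5.1) treat any two ranked points of a Poisson process.

Teugels and Vanroelen (2002) give direct and converse results for functions of ratios or differences of two order statistics, using regular variation and the selection principle. Only the abstract of that paper was available, so no detailed comparison with it is made here.

For a growing number of order statistics, Mason (1982) shows that consistency of the Hill estimator characterizes the Fréchet domain. Ghosh and Resnick (2011, Theorem 2.3) obtain the Gumbel domain from a law of large numbers for the mean excess. They assume a finite mean, a slowly varying norming function, and convergence along every intermediate sequence.

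Arbitrary constants change the nature of the problem. After Poissonization, $P(S_n>y)$ is essentially a Laplace transform in the sample size, so Karamata's Tauberian theorem applies for each fixed $y$. In $P(S_n>a_ny)$, the function being transformed changes with the argument of the transform, in an unknown way. The main task below is to prove that $a_n$ must vary regularly.

## 4. Limit Laws of the Standardized Extreme Spacing

**Definition 2.** Fix integers $1\le r<k$ and a norm $N$ on $\mathbb R^{k-r}$. For $x=(x_r,\dots,x_k)$ put
$$\psi(x)=N(x_r-x_{r+1},\dots,x_{k-1}-x_k).$$
The associated *spacing statistic* is $D_n=\psi(X_{(n-r+1)},\dots,X_{(n-k+1)})$.

The ES is the case $r=1$, $k=2$. Other examples are:

- the difference $X_{(n-r+1)}-X_{(n-k+1)}$;
- the largest of the top $k-1$ spacings;
- the standard deviation and the Gini mean difference of the $k$ largest observations;
- the mean excess over $X_{(n-k+1)}$, which for logarithms of the data is the Hill estimator with a fixed number of terms.

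Put
$$Z_\gamma=\psi\big(g_\gamma(\Gamma_r),\dots,g_\gamma(\Gamma_k)\big).$$

**Theorem 3.** *For every distribution function $F$ and every spacing statistic $D_n$, the following are equivalent.*

*(i) $F\in\mathcal D_\gamma$ for some real $\gamma$.*

*(ii) For some $a_n>0$ and $b_n$, the variables $(D_n-b_n)/a_n$ have a nondegenerate limit law.*

*(iii) For some $a_n>0$, $D_n/a_n\overset{D}{\to}Z$, where $Z$ is finite and $P(Z>0)>0$.*

*In (ii), $b_n/a_n$ has a finite limit. In (iii), $Z\overset D=cZ_\gamma$ for some $c>0$, and (1) holds with $a(t)=c\,a_{\lfloor t\rfloor}$. Finally, $Z_\gamma$ and $Z_{\gamma'}$ can agree in law up to scale only if $\gamma=\gamma'$ or $\{\gamma,\gamma'\}=\{0,-1\}$.*

Table 1 therefore lists all possible limit laws of the ES.

**Table 1.** Limit laws of the standardized ES, up to location and scale

| Domain | Limit law | Examples |
|---|---|---|
| $\gamma>0$ | $\Gamma_1^{-\gamma}-\Gamma_2^{-\gamma}$ | Pareto, Cauchy |
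| $\gamma=0$ | Exponential | Normal, exponential, lognormal |
| $\gamma=-1$ | Exponential | Uniform |
| $\gamma<0$, $\gamma\ne-1$ | $\Gamma_2^{-\gamma}-\Gamma_1^{-\gamma}$ | Beta$(1,-1/\gamma)$ |

**Example 1.** The geometric and Poisson distributions, and distributions with slowly varying tails, belong to no domain of attraction. For them, no choice of constants gives any spacing statistic a nondegenerate limit law.

The proof uses a substitute for max-stability. Let $\mathcal M$ be the class of nonincreasing functions $q:(0,\infty)\to\mathbb R$. For $q\in\mathcal M$ and $\lambda>0$, put
$$L_\lambda(q)=\psi\big(q(\Gamma_r/\lambda),\dots,q(\Gamma_k/\lambda)\big).$$
This is the spacing statistic of a Poisson sample of intensity $\lambda$.

Let $U_{(l)}$ be the order statistics of $\lfloor t\rfloor$ uniform variables. As $t\to\infty$, the density of $(tU_{(1)},\dots,tU_{(k)})$ converges pointwise to that of $(\Gamma_1,\dots,\Gamma_k)$. Scheffé's lemma then gives, for the total variation distance between laws,
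$$d_{TV}\big(D_{\lfloor t\rfloor},\,L_t(V)\big)\to0.\tag{2}$$

**Definition 4.** A nonconstant $q\in\mathcal M$ is *spacing-stable* if there is a positive function $A$ such that
$$L_\lambda(q)\overset D=A(\lambda)L_1(q)\quad\text{for all }\lambda>0.\tag{3}$$

The first lemma shows that a limit law produces spacing-stable functions.

**Lemma 5.** *Let $f\in\mathcal M$ and $t_0\ge0$, and let $a$ be positive on $(t_0,\infty)$. Suppose that the family $L_t(f)/a(t)$, $t>t_0$, is tight. Suppose also that, for some $\eta>0$, $P(L_t(f)>\eta a(t))\ge\eta$ for all $t>t_0$. Put $f_t(u)=\{f(u/t)-f(1/t)\}/a(t)$.*

*(i) For every sufficiently large $M$ there is $C$ such that*
$$C^{-1}a(t)\le f\big(1/(Mt)\big)-f(M/t)\le Ca(t),\qquad t>t_0.$$

*(ii) Every sequence $t\to\infty$ has a subsequence along which $f_t$ converges to a nonconstant $q\in\mathcal M$ at the continuity points of $q$. Along it, $L_{\lambda t}(f)/a(t)\to L_\lambda(q)$ almost surely for each $\lambda>0$. For some $C,\rho>0$,*
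$$|q(u)|\le C\max(u,1/u)^\rho,\qquad u>0.\tag{4}$$
*If $t_0=0$, then $f$ itself satisfies a bound of the form (4).*

*(iii) If in addition $L_t(f)/a(t)\overset D\to Z$ as $t\to\infty$, then $L_1(q)\overset D=Z$ and $q$ is spacing-stable, with $A(\lambda)=\lim a(\lambda t)/a(t)$ along the subsequence.*

The next two lemmas determine all spacing-stable functions.

**Lemma 6.** *If $q$ is spacing-stable, then $A(\lambda)=\lambda^\gamma$ for some real $\gamma$.*

**Lemma 7.** *If $q$ is spacing-stable with $A(\lambda)=\lambda^\gamma$, then $q=cg_\gamma+b$ for some $c>0$ and real $b$.*

Lemma 6 is the heart of the matter. Its proof examines how $L_\lambda(q)$ can be very large. Either the upper observation is unusually high, or the lower one is unusually low. In the first case the intensity multiplies the probability of the event by $\lambda^r$. In the second it multiplies the logarithm of that probability by $\lambda$. Equation (3) says that the intensity acts only on the scale, and this is compatible with either effect only when $A$ is a power. A borderline case with exponential tails, where both causes may compete, is settled by analytic continuation.

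Lemma 7 uses the other end of the distribution. The probability that the statistic is very small reveals the derivative of $q$.

## 5. Consequences for Testing an ES Medium Tail

**Corollary 8.** *Let $F$ be any distribution function.*

*(i) There are $a_n>0$ with $S_n/a_n\overset D\to Exp(1)$ if and only if $F\in\mathcal D_0\cup\mathcal D_{-1}$.*

*(ii) Fix $m\ge2$ and put $H_n=\sum_{l=1}^m(X_{(n-l+1)}-X_{(n-m)})$. There are $a_n>0$ with $H_n/a_n\overset D\to gamma(m,1)$ if and only if $F\in\mathcal D_0$.*

*(iii) An unstandardized spacing statistic $D_n$ converges in distribution to a finite limit that is not almost surely zero if and only if $h$ exists and $F$ is medium-tailed.*

For a difference of two order statistics, part (iii) is the known converse described in Section 3.

Part (i) delimits the exponential calibration used by Rojo and Ott (2010). Let $\hat\theta_n$ be any statistic such that $\hat\theta_n/\theta_n\to1$ in probability for some constants $\theta_n>0$. If $\hat\theta_nS_n\overset D\to Exp(1)$, then $F$ must lie in $\mathcal D_0\cup\mathcal D_{-1}$, however $\hat\theta_n$ was constructed.

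The shape of the limit law of the ES thus determines $\gamma$, except that it confuses the Gumbel domain with the domain of the uniform distribution. By part (ii), a third observation removes the exception.

## 6. Blocking the Data to Remove the Constants

Rojo and Ott (2010) divide the sample into blocks to gain power. Blocks also allow the constants $a_n$ to be eliminated. Fix $m$, and let $D_n^{(1)},\dots,D_n^{(m)}$ be the values of a spacing statistic in $m$ disjoint blocks of size $n$. Put
$$W_n=\big(D_n^{(1)}/D_n^{(m)},\dots,D_n^{(m-1)}/D_n^{(m)}\big),$$
with $W_n=0$ if $D_n^{(m)}=0$. This vector is location and scale invariant.

**Theorem 9.** *Let $m\ge3$. Then $W_n$ has a limit law concentrated on $(0,\infty)^{m-1}$ if and only if $F\in\mathcal D_\gamma$ for some real $\gamma$. The limit is the corresponding vector of ratios of $m$ independent copies of $Z_\gamma$.*

The proof combines Theorem 3 with the identification argument of Kotlarski (1967). That argument assumes a characteristic function without zeros; see Evdokimov and White (2012) for weaker conditions. Here Lemma 5 supplies the necessary control of the zeros. The case of two blocks is left open, since a single ratio determines only the modulus of the characteristic function of the limit of $\ln(D_n/a_n)$.

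## 7. Appendix

The letter $C$ denotes positive constants that may change from line to line, and $\|\cdot\|_p$ is the $L^p$ norm.

For $r\le l<k$, let $e_l$ be the vector with entries $1$ in positions $r,\dots,l$ and $0$ in positions $l+1,\dots,k$. Put $c_l=\psi(e_l)>0$ and $c^*=\max_lc_l$. By the triangle inequality and the equivalence of norms, there are $c_*,K>0$ such that
$$c_*(x_r-x_k)\le\psi(x)\le c^*(x_r-x_k)\quad\text{if }x_r\ge\dots\ge x_k,\tag{5}$$
$$|\psi(x)-\psi(y)|\le K\max_l|x_l-y_l|\quad\text{for all }x,y.\tag{6}$$
The vector $(\Gamma_1/\lambda,\dots,\Gamma_k/\lambda)$ has density $\lambda^ke^{-\lambda w_k}$ on $\mathcal W=\{0<w_1<\dots<w_k\}$. For $w\in\mathcal W$, write $q(w)=(q(w_r),\dots,q(w_k))$.

**Proof of Lemma 5:** (i) The event $\{\Gamma_r<1/M,\ \Gamma_k>M\}$ has positive probability. On it, (5) gives
$$L_t(f)\ge c_*\{f(1/(Mt))-f(M/t)\}.$$
Tightness therefore gives the upper bound.

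For large $M$, the event $\{1/M<\Gamma_r,\ \Gamma_k<M\}$ has probability greater than $1-\eta$. It therefore meets $\{L_t(f)>\eta a(t)\}$, and (5) gives the lower bound.

(ii) Fix such an $M\ge2$. If $s,t>t_0$ and $1/2\le s/t\le2$, then (i), applied with $M$ and with $2M$, gives
$$a(s)\le C\{f(1/(2Mt))-f(2M/t)\}\le Ca(t).$$
By iteration, $a(s)\le C\max(s/t,t/s)^{\rho'}a(t)$ for all $s,t>t_0$ and some $\rho'>0$.

Let $t>t_0$ and $t/u>t_0$. The interval between $1/t$ and $u/t$ is covered by at most $1+|\log_2u|$ intervals $[1/s,2/s]$, with $s$ between $t$ and $t/u$. On each of them $f$ decreases by at most $Ca(s)$. Hence
$$|f_t(u)|\le C\max(u,1/u)^{\rho'+1}.$$
When $t_0=0$, the choice $t=1$ gives the bound for $f$.

Helly's selection theorem gives the subsequence and a limit $q$ satisfying (4). Almost surely, $q$ is continuous at each $\Gamma_l/\lambda$, so
$$L_{\lambda t}(f)/a(t)=L_\lambda(f_t)\to L_\lambda(q).$$
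Since $P(L_1(q)\ge\eta)\ge\eta$, the function $q$ is nonconstant.

(iii) Taking $\lambda=1$ gives $L_1(q)\overset D=Z$. For general $\lambda$, the variable $L_{\lambda t}(f)$ has limit $L_\lambda(q)$ when divided by $a(t)$, and limit $Z$ when divided by $a(\lambda t)$. Both limits are finite, and neither is almost surely zero because $q$ is nonconstant. Hence every limit point $A$ of $a(\lambda t)/a(t)$ lies in $(0,\infty)$ and satisfies $L_\lambda(q)\overset D=AZ$. This equation determines $A$. ∎

**Proof of Lemma 6:** Subtract a constant so that $q(1)=0$. Write $L_\lambda=L_\lambda(q)$ and $Z=L_1$. Lemma 5 applies with $f=q$, $a=A$ and $t_0=0$, so $q$ satisfies (4).

The function $q^+=\max(q,0)$ vanishes on $[1,\infty)$, and $q^-=\max(-q,0)$ vanishes on $(0,1]$. Put
$$\xi_\lambda=q^+(\Gamma_r/\lambda),\qquad\zeta_\lambda=q^-(\Gamma_k/\lambda),\qquad p^*=\sup\Big\{p>0:\int_0^1q(u)^pu^{r-1}du<\infty\Big\}.$$
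By (4), $p^*>0$ and $\zeta_\lambda$ has moments of all orders. There are three cases.

*Case 1: $p^*<\infty$.* For $0<p'<p^*$ and $u\le1$, monotonicity gives
$$q(u)^{p'}u^r/r\le\int_0^uq(v)^{p'}v^{r-1}dv\le C.$$
Fix $p$ with $p^*<p<p^*(r+1)/r$. Taking $p'$ close to $p^*$ shows that $\int_0^1q(u)^pu^rdu<\infty$. Therefore
$$B_\lambda=q^+(\Gamma_{r+1}/\lambda)+\zeta_\lambda$$
has a finite $p$th moment. The vector $(q(\Gamma_l/\lambda))_{r\le l\le k}$ differs from $\xi_\lambda e_r$ by at most $B_\lambda$ in each coordinate. By (6),
$$|L_\lambda-c_r\xi_\lambda|\le KB_\lambda.\tag{7}$$

Define
$$I(y)=\frac1{(r-1)!}\int_0^1\min\{c_rq(u),y\}^pu^{r-1}du.$$
Since $p>p^*$, $I(y)\to\infty$ as $y\to\infty$, while the contribution of any interval $[\delta,1]$ stays bounded. The density of $\Gamma_r/\lambda$ is $\lambda^ru^{r-1}e^{-\lambda u}/(r-1)!$. It follows that
$$E\min(c_r\xi_\lambda,y)^p/I(y)\to\lambda^r.$$
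For every $\varepsilon>0$ there is $C_\varepsilon$ with $(x+x')^p\le(1+\varepsilon)x^p+C_\varepsilon x'^{\,p}$ for $x,x'\ge0$. Applying this to (7) in both directions gives
$$E\min(L_\lambda,y)^p/I(y)\to\lambda^r.$$

Put $J(y)=E\min(Z/y,1)^p$, a positive nonincreasing function. By (3), the last limit implies
$$J\big(y/A(\lambda)\big)/J(y)\to\lambda^r\quad\text{as }y\to\infty.$$
For $\lambda\ne1$ this forces $A(\lambda)\neq1$. Let $y\to\infty$ through the integer powers of $A(\lambda)$, and use the monotonicity of $J$ between them. The result is
$$\lim_{y\to\infty}\frac{\ln J(y)}{\ln y}=-\frac{r\ln\lambda}{\ln A(\lambda)}.$$
The left side does not depend on $\lambda$. Thus $A$ is a power.

*Preparation for the remaining cases.* Suppose now that $p^*=\infty$. Since $L_\lambda\le c^*(\xi_\lambda+\zeta_\lambda)$, the number $z_p=\|Z\|_p$ is finite and positive for all $p\ge1$. By (3),
$$A(\lambda)^pz_p^p=\lambda^k\int_{\mathcal W}\psi(q(w))^pe^{-\lambda w_k}dw.$$
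The case $p=1$ shows that $A$ is real analytic on $(0,\infty)$. The formula also shows that $A(\lambda)\lambda^{-k/p}$ is nonincreasing for every $p$. Letting $p\to\infty$, $A$ is nonincreasing. Put $A_\infty=\lim_{\lambda\to\infty}A(\lambda)$.

*Case 2: $p^*=\infty$ and $A_\infty=0$.* The first step is to show that $q^+$ does not affect high moments. Fix $\lambda,\mu>0$. The event $\{\Gamma_k-\Gamma_r>\mu\}$ is independent of $\Gamma_r$, and on it $L_\mu\ge c_*\xi_\mu$. The densities of $\Gamma_r/\lambda$ and $\Gamma_r/\mu$ have a bounded ratio on $(0,1)$. Hence
$$E\xi_\lambda^p\le C\{A(\mu)z_p/c_*\}^p,$$
where $C$ depends on $\lambda$ and $\mu$ but not on $p$. Take $p$th roots, let $p\to\infty$, and then let $\mu\to\infty$. This gives $\|\xi_\lambda\|_p=o(z_p)$.

Put $L_\lambda^-=L_\lambda(-q^-)$. By (6), $|L_\lambda-L_\lambda^-|\le K\xi_\lambda$. Therefore
$$\|L_\lambda^-\|_p/z_p\to A(\lambda)\quad\text{as }p\to\infty.\tag{8}$$
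In particular, $q^-$ is not identically zero. By (4), the function
$$\Psi(t)=c^*\sup_{u>0}q^-(u)e^{-tu},\qquad t>0,$$
is then positive and finite. The claim is that
$$\Psi(\lambda/p)/z_p\to A(\lambda)\quad\text{as }p\to\infty,\text{ for every }\lambda>0.\tag{9}$$

For the lower bound, let $\lambda'>\lambda$. By (5),
$$L^-_{\lambda'}\le c^*q^-(\Gamma_k/\lambda')\le\Psi(\lambda/p)\exp\{\lambda\Gamma_k/(p\lambda')\}.$$
Thus $\|L_{\lambda'}^-\|_p\le(1-\lambda/\lambda')^{-k/p}\Psi(\lambda/p)$. Use (8) and let $\lambda'\downarrow\lambda$. Since $A$ is continuous,
$$\liminf_{p\to\infty}\Psi(\lambda/p)/z_p\ge A(\lambda).$$

For the upper bound, put $t=\lambda/p$ and choose $u=u_p>1$ with
$$c^*q^-(u)e^{-tu}\ge e^{-t}\Psi(t).$$
The definition of $\Psi$ then gives $q^-(u+1)\le e^{2t}q^-(u)$. Choose $l$ with $c_l=c^*$, and consider the event
$$\{\Gamma_l/\lambda<1,\quad u<\Gamma_{l+1}/\lambda,\quad\Gamma_k/\lambda<u+1\}.$$
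Its probability is at least $\lambda^ke^{-\lambda(u+1)}/\{l!\,(k-l)!\}$.

On this event, the vector that defines $L^-_\lambda$ is within $(e^{2t}-1)q^-(u)$, in each coordinate, of $q^-(u)\{e_l-(1,\dots,1)\}$. By (6),
$$L_\lambda^-\ge\{c^*-K(e^{2t}-1)\}\,q^-(u)$$
there. Since $t\to0$,
$$\|L_\lambda^-\|_p\ge(1-o(1))\,c^*q^-(u)e^{-tu}\ge(1-o(1))\,\Psi(\lambda/p).$$
Together with (8), this completes the proof of (9).

Divide (9) by its special case $\lambda=1$. As $p$ runs through the real numbers, this gives $\Psi(\lambda t)/\Psi(t)\to A(\lambda)$ as $t\downarrow0$. Hence $A(\lambda\mu)=A(\lambda)A(\mu)$. Being continuous, $A$ is a power.

*Case 3: $p^*=\infty$ and $A_\infty>0$.* Apply Lemma 5 with $f=q$ and $a=A$ to obtain a subsequential limit $\tilde q$, with $Z\overset D=L_1(\tilde q)$. For each $u$, $A(t/u)/A(t)\to1$ as $t\to\infty$. Part (i) of that lemma therefore gives
$$C^{-1}\le\tilde q(u/M)-\tilde q(Mu)\le C$$
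for all but countably many $u$. By summation and monotonicity,
$$C^{-1}\ln(v/u)-C\le\tilde q(u)-\tilde q(v)\le C\ln(v/u)+C,\qquad0<u<v.$$
The beta variable $\Gamma_r/\Gamma_k$ has finite negative moments exactly of the orders less than $r$. By (5), it follows that
$$\theta^*=\sup\{\theta:Ee^{\theta Z}<\infty\}\in(0,\infty).$$

Next, for $u>1$,
$$P\big(Z\ge c_*q^-(u)\big)\ge P(\Gamma_r<1,\ \Gamma_k-\Gamma_r>u)\ge P(\Gamma_r<1)e^{-u}.$$
Markov's inequality for $e^{\theta^*Z/2}$ now gives $q^-(u)\le Cu$ for all $u>0$. By (6), there is a constant $C_1$ such that
$$|\psi(q(w))-\psi(q^+(w))|\le C_1w_k,\qquad w\in\mathcal W.\tag{10}$$

Let $0<\theta<\theta^*/A_\infty$. For large $\mu$, $\theta A(\mu)<\theta^*$, so $Ee^{\theta L_\mu}<\infty$. By (10), the function $G(w)=\exp\{\theta\psi(q^+(w))\}$ is then integrable over $\mathcal W\cap\{w_k<2\}$.

Split $\mathcal W$ according to the number $j\in\{0,\dots,k\}$ of coordinates less than $1$. On the $j$th piece, $G$ depends only on $w_1,\dots,w_j$. Let $G_j$ be its integral over $\{0<w_1<\dots<w_j<1\}$, with $G_0=1$. The integral of $G$ over $\mathcal W\cap\{w_k<2\}$ equals $\sum_jG_j/(k-j)!$, so every $G_j$ is finite. Consequently, for every $\delta>0$,
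$$\int_{\mathcal W}G(w)e^{-\delta w_k}dw\le\sum_{j=0}^kG_j\,\delta^{-(k-j)}<\infty.$$

Put $\lambda_0=C_1\theta^*/A_\infty$, which does not depend on $\theta$. A second use of (10) shows that $Ee^{\theta L_\lambda}<\infty$ for every $\lambda>\lambda_0$. By (3), $\theta A(\lambda)\le\theta^*$. Letting $\theta\uparrow\theta^*/A_\infty$ gives $A(\lambda)\le A_\infty$. Thus $A$ is constant on $(\lambda_0,\infty)$. Since it is analytic, it is constant everywhere, and the lemma holds with $\gamma=0$. ∎

**Proof of Lemma 7:** The first step conditions on the lowest observation and inverts a Laplace transform, as in the work on quotients cited in Section 3.

The variables $R_l=\Gamma_l/\Gamma_k$, $l<k$, are the order statistics of $k-1$ uniform variables and are independent of $\Gamma_k$. Put
$$Y_u=\psi\big(q(uR_r),\dots,q(uR_{k-1}),q(u)\big),\qquad m_u(\tau)=E[Y_u^{i\tau};\,Y_u>0]$$
for real $\tau$. Since $L_\lambda(q)=Y_{\Gamma_k/\lambda}$, equation (3) gives
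$$\int_0^\infty m_u(\tau)u^{k-1}e^{-\lambda u}du=\kappa(\tau)\lambda^{i\gamma\tau-k},\qquad\lambda>0,$$
where $\kappa(\tau)$ does not depend on $\lambda$. The right side is the Laplace transform of a multiple of $u^{k-1-i\gamma\tau}$. By uniqueness, $u^{i\gamma\tau}m_u(\tau)$ is almost everywhere constant in $u$.

Use all rational $\tau$ and continuity in $\tau$. The value $\tau=0$ accounts for a possible atom at zero. It follows that, for some random variable $Y$,
$$u^\gamma Y_u\overset D=Y\tag{11}$$
for almost every $u$.

*Continuity of $q$.* Fix any $u>0$ and approach it from each side through values that satisfy (11). Almost surely, $q$ is continuous at $uR_r,\dots,uR_{k-1}$. Hence both of the variables
$$u^\gamma\psi\big(q(uR_r),\dots,q(uR_{k-1}),q(u-)\big),\qquad u^\gamma\psi\big(q(uR_r),\dots,q(uR_{k-1}),q(u+)\big)$$
have the law of $Y$. By (5), the first is smaller than any given $\varepsilon>0$ with positive probability. The second is always at least $u^\gamma c_*\{q(u-)-q(u+)\}$. So $q$ is continuous, and (11) holds for every $u$.

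*The derivative of $q$.* Put $d=k-r$, $\Delta_l=1-R_l$ and $\Delta=(\Delta_r,\dots,\Delta_{k-1},0)$. The first $d$ coordinates of $\Delta$ have density
$$\frac{(k-1)!}{(r-1)!}(1-\delta_r)^{r-1}\quad\text{on }\{1>\delta_r>\dots>\delta_{k-1}>0\}.$$
By homogeneity and (5), $\varepsilon^{-d}P(\psi(\Delta)\le\varepsilon)$ tends to some $v\in(0,\infty)$ as $\varepsilon\downarrow0$. Also $P(\Delta_r<\delta)\le C\delta^d$. Define
$$\sigma(u)=\limsup_{\delta\downarrow0}\frac{q(u-u\delta)-q(u)}{\delta}\in[0,\infty].$$

At almost every $u$, the monotone function $q$ has a finite derivative. At such a point $\sigma(u)=-uq'(u)$, and (6) gives
$$Y_u=\{\sigma(u)+o(1)\}\psi(\Delta)\quad\text{as }\Delta_r\to0.$$
If $\sigma(u)>0$, then by (5) $Y_u$ is bounded away from zero whenever $\Delta_r$ is. Therefore
$$\lim_{\varepsilon\downarrow0}\varepsilon^{-d}P(Y_u\le\varepsilon)=v\,\sigma(u)^{-d}.$$
If $\sigma(u)=0$, the same expansion shows that this limit is $\infty$. By (11), $\ell=\lim_{\varepsilon\downarrow0}\varepsilon^{-d}P(Y\le\varepsilon)$ exists in $(0,\infty]$, and
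$$q'(u)=-c\,u^{-\gamma-1}\quad\text{almost everywhere},\qquad c=(v/\ell)^{1/d}\in[0,\infty).\tag{12}$$

*Absolute continuity of $q$.* Let $u$ be arbitrary and let $0<s<\sigma(u)$. There are arbitrarily small $\delta$ with $q(u-u\delta)-q(u)>s\delta$. For these $\delta$, (5) gives
$$P(Y_u\le c_*s\delta)\le P(\Delta_r<\delta)\le C\delta^d.$$
Since (11) holds at every $u$, it follows that $\ell\,u^{\gamma d}(c_*s)^d\le C$. As $\ell>0$, the function $\sigma$ is bounded on compact subsets of $(0,\infty)$.

A continuous function with a bounded Dini derivative on an interval is Lipschitz there. So (12) may be integrated, which gives $q=cg_\gamma+b$. Finally, $c>0$ because $q$ is nonconstant. ∎

**Proof of Theorem 3:** Consider first the last assertion. By (5), $Z_\gamma$ lies between two constant multiples of
$$g_\gamma(\Gamma_r)-g_\gamma(\Gamma_k)=\Gamma_k^{-\gamma}\,g_\gamma(\Gamma_r/\Gamma_k),$$
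a product of independent factors.

- If $\gamma>0$, then $EZ_\gamma^p<\infty$ exactly for the positive $p$ with $p<r/\gamma$.
- If $\gamma<0$, the second factor is bounded, and Stirling's formula gives $\ln\|Z_\gamma\|_p/\ln p\to|\gamma|$.
- If $\gamma=0$, the product is a finite sum of independent exponential variables, and $\ln\|Z_0\|_p/\ln p\to1$.

These scale-free properties determine $\gamma$, apart from the pair $\{0,-1\}$.

*(i) implies (ii).* By (1), $L_t(V)/a(t)\to Z_\gamma$ almost surely. The variable $Z_\gamma$ is positive and has $0$ in its support, so it is nondegenerate. Now use (2).

For the other implications put $a(t)=a_{\lfloor t\rfloor}$ and $b(t)=b_{\lfloor t\rfloor}$. For $k\le t\le T$, the function $a$ takes finitely many values and $L_t(V)\le c^*\{V(\Gamma_r/T)-V(1/2)\}$. The tightness required in Lemma 5 therefore needs to be checked only as $t\to\infty$.

*(ii) implies (iii).* By (2), $\{L_t(V)-b(t)\}/a(t)$ converges in distribution to a nondegenerate $Z'$. Put $\omega(t)=c_*\{V(1/t)-V(2/t)\}$. On $\{\Gamma_r<1,\ \Gamma_k>2\}$, $L_t(V)\ge\omega(t)$.

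Divide $[1,2]$ into a fixed number of equal intervals, at least $2c^*/c_*$ of them. Choose one on which $u\mapsto V(u/t)$ decreases least. When $\Gamma_r,\dots,\Gamma_k$ all fall in it, $L_t(V)\le\omega(t)/2$.

Both events have probabilities bounded below uniformly in $t$. By tightness, for large $t$,
$$0\le\omega(t)\le b(t)+Ca(t),\qquad b(t)-Ca(t)\le\omega(t)/2.$$
Hence $-C\le b(t)/a(t)\le3C$.

Thus $L_t(V)/a(t)$ is tight, and all its subsequential limits are translates of $Z'$. None of them is degenerate at zero, so the hypotheses of Lemma 5 hold for large $t_0$.

Let $\beta$ be a limit point of $b(t)/a(t)$. By Lemma 5(ii), $Z'+\beta\overset D=L_1(q)$ for some $q\in\mathcal M$. The support of $L_1(q)$ has infimum $0$, because $\Gamma_r,\dots,\Gamma_k$ can all fall near one continuity point of $q$. So $-\beta$ is the infimum of the support of $Z'$, and $\beta$ is unique. Therefore $b_n/a_n\to\beta$, and (iii) holds with $Z=Z'+\beta$.

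*(iii) implies (i).* By (2), all parts of Lemma 5 apply with $f=V$. Put
$$V_t(u)=\{V(u/t)-V(1/t)\}/a(t).$$
By Lemmas 6 and 7, every sequence $t\to\infty$ has a subsequence along which $V_t\to cg_\gamma+b$, where $Z\overset D=cZ_\gamma$. The limit is continuous and the functions are monotone, so the convergence is locally uniform. Since $V_t(1)=0$, $b=0$.

The law of $Z$ allows at most two values of $\gamma$, and each of them determines $c$. It remains to exclude oscillation between the two. For large $t$, define
$$\phi(t)=\frac{V(1/(2t))-V(1/t)}{V(1/t)-V(2/t)}.$$
Along a subsequence as above, $\phi(t)\to2^\gamma$. By local uniform convergence, $\phi(s)\to2^\gamma$ as well, uniformly for $|s-t|\le1$. Consequently
$$\sup_{|s-t|\le1}|\phi(s)-\phi(t)|\to0\quad\text{as }t\to\infty,$$
and the limit points of $\phi$ form an interval. This interval has at most two points, so it is a single point. Hence $V_t\to cg_\gamma$ as $t\to\infty$, which is (1) with norming function $c\,a_{\lfloor t\rfloor}$. ∎

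**Proof of Corollary 8:** (i) For the ES, $Z_0=\ln(\Gamma_2/\Gamma_1)$ and $Z_{-1}=\Gamma_2-\Gamma_1$ are both $Exp(1)$. By Theorem 3, no other $F$ can give this limit.

(ii) The statistic $H_n$ corresponds to $r=1$, $k=m+1$ and $N(s)=\sum_ll|s_l|$. The variables $l\ln(\Gamma_{l+1}/\Gamma_l)$ are independent and $Exp(1)$, so $Z_0$ is $gamma(m,1)$. By Theorem 3, only $\gamma=-1$ has to be excluded. The variable $Z_{-1}=\sum_ll(\Gamma_{l+1}-\Gamma_l)$ has squared coefficient of variation $\sum l^2/(\sum l)^2>1/m$. It is therefore not a multiple of a $gamma(m,1)$ variable.

(iii) Suppose that $D_n$ converges as stated, and apply the proof of Theorem 3 with $a_n\equiv1$. Lemma 5(iii) gives $A\equiv1$, so $\gamma=0$ and
$$V(u/t)-V(1/t)\to-c\ln u$$
for some $c>0$. Conversely, this relation and (2) give $D_n\overset D\to cZ_0$.

The relation says that $\exp V(1/t)$ is regularly varying with index $c$. By de Haan and Ferreira (2006, Theorem 1.2.1 and Corollary 1.2.10), applied to $e^X$, this is equivalent to regular variation of $\bar F(\ln x)$ with index $-1/c$. That is the statement $h(t)=e^{-t/c}$. ∎

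**Proof of Theorem 9:** Sufficiency and the form of the limit follow from Theorem 3, because $Z_\gamma>0$ almost surely.

Conversely, suppose that $W_n$ converges as stated. Then $P(D_n=0)\to0$. For large $n$ there is thus a unique $a_n>0$ with
$$E\frac{D_n}{D_n+a_n}=\frac12.$$
This equation implies $P(D_n\ge a_n/3)\ge1/4$ and $P(D_n\le3a_n)\ge1/4$. Let $W_{n,1}$ be the first coordinate of $W_n$. By independence, for $y>0$,
$$P(D_n>3ya_n)\,P(0<D_n\le3a_n)\le P(W_{n,1}>y),$$
$$P\big(D_n<a_n/(3y)\big)\,P(D_n\ge a_n/3)\le P(W_{n,1}<1/y).$$
Hence $D_n/a_n$ is asymptotically tight in $(0,\infty)$. By Theorem 3, it suffices to show that any two subsequential limits $Z$ and $\tilde Z$ have the same law.

By (2) and Lemma 5(ii), $Z\overset D=L_1(q)$ for some $q$ satisfying (4). So $EZ^p<\infty$ for some $p>0$. The function $z\mapsto EZ^z$ is analytic in the strip $0<\operatorname{Re}z<p$, continuous on its closure, and not identically zero. By the reflection principle, $\varphi(s)=EZ^{is}$ cannot vanish on an interval. Thus $\Omega=\{s:\varphi(s)\ne0\}$ is open and dense.

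Put $\tilde\varphi(s)=E\tilde Z^{is}$. Computing the limit law of the first two coordinates of $W_n$ along both subsequences gives
$$\varphi(s)\varphi(t)\varphi(-s-t)=\tilde\varphi(s)\tilde\varphi(t)\tilde\varphi(-s-t).$$
The choice $t=0$ shows that $|\varphi|=|\tilde\varphi|$. On $\Omega$, the function $\chi=\tilde\varphi/\varphi$ is therefore continuous and of modulus one. It satisfies $\chi(s+t)=\chi(s)\chi(t)$ whenever $s,t,s+t\in\Omega$.

It follows that $\chi(s)=e^{i\beta s}$ on some interval $(-\delta,\delta)$, for a real $\beta$. Then $\chi(t)e^{-i\beta t}$ takes equal values at any two points of $\Omega$ less than $\delta$ apart. Since $\Omega$ is dense, this function equals $1$ throughout $\Omega$.

Therefore $\tilde Z\overset D=e^\beta Z$. Both variables satisfy $E\{Z/(1+Z)\}=1/2$, so $\beta=0$. ∎
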